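# Boosting by Majority from a Polynomial Identity

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main theorem of Freund's "Boosting a Weak Learning Algorithm by Majority." The proof covers his weighting scheme, every probability space and every adversary, and it gives the exact binomial bound. It consists of telescoping a difference of two products and reading off one coefficient. It defines no potential function and solves no recurrence, and the only property of binomial coefficients that it uses is the binomial theorem. We also derive the sample bound for boosting by filtering, and extend the argument to arbitrary monotone voting rules.

## 1. INTRODUCTION

Boosting is a way of building an accurate prediction rule out of inaccurate ones. Suppose that each of $k$ voters answers a question correctly with probability $1/2+\gamma$. If the voters are independent, the error of their majority is a binomial tail, which decreases exponentially with $k$. The hypotheses returned by a *weak* learning algorithm are as accurate as these voters, but they may all err on the same instances. To prevent this, a boosting algorithm chooses the distribution on which each hypothesis is trained.

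Schapire [Sch90] gave the first such algorithm. Freund [Fre95] then found distributions that make the majority of $k$ weak hypotheses at least as accurate as the majority of $k$ independent voters. He stated this as a theorem about a two-player game [Fre95, Theorem 2.1], based his algorithms on it, and showed that the bound is in general the best possible.

Freund's proof assigns a *potential* to each position of the game and shows that the average potential cannot increase. Schapire [Sch01] developed this method into the theory of drifting games. The simplest proofs of the theorem that we know come from that theory; see Schapire and Freund [SF12, Chap. 13], Luo and Schapire [LS14, Section 2], and Beygelzimer *et al.* [BKL15, Section 3.1]. These proofs define the potential by a backward recurrence, solve the recurrence, and identify the weights as differences of the solution.

A second line of work uses multiplicative weights [LW94, FS96, FS97]. In its simplest form, an instance that has been classified correctly $r$ times gets weight $z^r$, for a number $0<z<1$. The analysis is easy, but it gives only an exponential estimate of the binomial tail, and so does not prove Freund's theorem.

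In this paper we show that the easy calculation proves the exact theorem if $z$ is left as an *indeterminate*. It then becomes an identity between polynomials, and the theorem follows from the coefficient of $z^{\lfloor k/2\rfloor}$. The tools are classical. Telescoping a difference of products is familiar from proofs of the central limit theorem. Dividing by $1-z$ to form partial sums is a standard use of generating functions [GKP89], which also serve to count decisive votes in the theory of power indices [BFJL00]. We are not aware of an earlier proof of Freund's theorem along these lines.

Section 2 contains the theorem and its complete proof, followed by a comparison with earlier proofs. That proof does not depend on the later sections. In Section 3 we apply the result to learning, in Section 4 we extend it to other voting rules, and in Section 5 we summarize.

## 2. THE MAJORITY-VOTE GAME

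Fix a probability space $\langle X,\Sigma,V\rangle$, a number $0<\gamma\le 1/2$, and an integer $k\ge1$. We write

$$p=\tfrac12+\gamma,\qquad q=\tfrac12-\gamma,\qquad m=\lfloor k/2\rfloor .$$

The game has two players, called the weightor and the chooser. Each iteration $i=0,\ldots,k-1$ consists of two moves:

1. The weightor announces a probability measure $W_i$ on $\langle X,\Sigma\rangle$.
2. The chooser *marks* a set $U_i\in\Sigma$ with $W_i(U_i)\ge p$.

Let $u_i$ be the indicator function of $U_i$. Let $r_i=u_0+\cdots+u_{i-1}$ count the marks made before iteration $i$, so that $r_0=0$. The *loss set* is $L=\{x: r_k(x)\le m\}$, and the weightor's *reward* is $1-V(L)$. In boosting, $U_i$ is the set on which the $i$th hypothesis is correct, and $L$ is the set on which the vote is wrong or tied.

Freund's strategy uses the weighting factors

$$\alpha^i_r=\binom{k-i-1}{m-r}\,p^{\,m-r}\,q^{\,(k-i-1)-(m-r)},$$

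where $\alpha^i_r=0$ unless $0\le m-r\le k-i-1$, and $0^0=1$. In iteration $i$ the weightor sets $w_i(x)=\alpha^i_{r_i(x)}$ and plays

$$W_i(A)=\frac1{Z_i}\int_A w_i\,dV,\qquad\text{where}\quad Z_i=\int_X w_i\,dV. \tag{1}$$

If $Z_i=0$, any $W_i$ may be played. The performance of this strategy is expressed by the binomial tail

$$B=\sum_{j=0}^{m}\binom kj p^{\,j}q^{\,k-j}.$$

**THEOREM 2.1** (Freund). *If $B\le\varepsilon$ and the weightor plays according to Eq. (1), then the reward is at least $1-\varepsilon$, whatever the chooser does.*

We obtain the theorem by integrating the following identity.

**LEMMA 2.2.** *At every point of $X$,*

$$B-\mathbf 1_L=\sum_{i=0}^{k-1}(u_i-p)\,w_i .$$

*Proof of Lemma 2.2.* Let $g=q+pz$. For both $u=0$ and $u=1$ we have $g-z^u=(u-p)(1-z)$. Replacing the factors of $g^k$ one at a time by $z^{u_0},\ldots,z^{u_{k-1}}$ therefore gives

$$\frac{g^k-z^{r_k}}{1-z}\;=\;\sum_{i=0}^{k-1} z^{r_i}\,\frac{g-z^{u_i}}{1-z}\,g^{k-i-1}\;=\;\sum_{i=0}^{k-1}(u_i-p)\,z^{r_i}g^{k-i-1}. \tag{2}$$

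Compare the coefficients of $z^m$, using the binomial theorem. Since $1/(1-z)=1+z+z^2+\cdots$, the coefficient on the left is $B-\mathbf 1_L$. On the right, the coefficient in $z^{r_i}g^{k-i-1}$ is $w_i$. ∎

*Proof of Theorem 2.1.* Integrating the lemma with respect to $V$, we get

$$B-V(L)=\sum_{i=0}^{k-1}Z_i\,\bigl(W_i(U_i)-p\bigr). \tag{3}$$

Every term is non-negative by the rules of the game, so $V(L)\le B\le\varepsilon$. ∎

The usual estimate of $B$ gives an explicit number of iterations.

**COROLLARY 2.3.** *The reward is at least $1-\varepsilon$ whenever $k\ge\frac1{2\gamma^2}\ln\frac1\varepsilon$.*

*Proof.* For $j\le k/2$ we have $p^jq^{k-j}\le(pq)^{k/2}$. Hence $B\le 2^k(pq)^{k/2}=(1-4\gamma^2)^{k/2}\le e^{-2\gamma^2k}$. ∎

### 2.1. *Relations to Other Proofs*

In our notation, the short potential proof, as given for example in [BKL15], has five steps.

1. Define an array by $\beta^k_r=\mathbf 1[r\le m]$ and $\beta^i_r=q\beta^{i+1}_r+p\beta^{i+1}_{r+1}$.
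2. Solve the recurrence, showing that each $\beta^i_r$ is a binomial tail and that $\beta^0_0=B$.
3. Deduce that $\alpha^i_r=\beta^{i+1}_r-\beta^{i+1}_{r+1}$.
4. Combine steps 1 and 3 to show that $\beta^i_r-\beta^{i+1}_{r+u}=(u-p)\alpha^i_r$ for $u\in\{0,1\}$.
5. Average over $X$ and chain the resulting $k$ inequalities.

One may instead define $\beta^i_r$ as a tail probability of a random walk, in which case it is the recurrence that has to be derived.

Our proof dispenses with steps 1 to 3. Step 4 shrinks to the equation $g-z^u=(u-p)(1-z)$, which involves none of $i$, $r$, $k$ and $m$. Step 5 remains, as the telescoping sum and the integration.

The two proofs end at the same formula: Eq. (3) is also the sum over $i$ of the equalities in [Fre95, Lemma 3.7]. The potential can be recovered from our proof, since $\beta^i_r$ is the coefficient of $z^m$ in $z^rg^{k-i}/(1-z)$. The saving comes from applying the threshold $m$ only once, at the end. Until then we handle products, so the intermediate tails never have to be introduced or related to one another.

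Equation (2) also contains the multiplicative-weights proof. Substitute a number $0<z<1$, and let the weightor use $z^{r_i}$ in place of $w_i$. Integration gives $\int z^{r_k}dV\le(q+pz)^k$. For $q>0$, Markov's inequality and the choice $z=q/p$ then give $V(L)\le(4pq)^{k/2}$. Taking a coefficient in place of a value removes both of these last steps, and improves the bound to $B$.

## 3. BOOSTING A WEAK LEARNER BY FILTERING

Equation (3) holds even if the chooser breaks the rules, and it shows that an illegal move costs little when $Z_i$ is small. This is what is needed to analyze boosting by filtering. The algorithm below is that of [Fre95, Section 3.3], with a fixed budget of examples in place of its sequential abort test.

Let $c:X\to\{0,1\}$ be the target concept. An example is a pair $(x,c(x))$, with $x$ drawn from an unknown distribution $\mathscr D$. Let $0<\varepsilon,\delta<1$, assume without loss of generality that $\gamma\le1/4$, and put

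$$k=\Bigl\lceil\frac1{2\gamma^2}\ln\frac2\varepsilon\Bigr\rceil,\qquad \tau=\frac{\varepsilon}{2k\gamma},\qquad a_i=\frac2{\sqrt{k-i}}.$$

We assume that **WeakLearn**, given $M$ independent examples from any distribution, returns with probability at least $1-\delta/(2k)$ a hypothesis whose accuracy on that distribution is at least $p$. By increasing $M$ if necessary, we may assume that $M\ge4\ln(2k/\delta)$.

In iteration $i$ the algorithm draws $\lceil 2Ma_i/\tau\rceil$ examples. It accepts each with probability $\alpha^i_r/a_i$, where $r$ is the number of earlier hypotheses that label the example correctly. If at least $M$ are accepted, it obtains $h_i$ by running **WeakLearn** on the first $M$. Otherwise it *aborts* the iteration and lets $h_i$ predict by flipping a fair coin. The output is the majority of $h_0,\ldots,h_{k-1}$.

**THEOREM 3.1.** *The algorithm draws at most $k+16M\gamma k^{3/2}/\varepsilon$ examples. With probability at least $1-\delta$, its output has error at most $\varepsilon$.*

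This sample size has the same order as the one in [Fre95, Theorem 3.8]. Before proving the theorem we check, by a standard Fourier estimate, that the acceptance probabilities are at most one.

**LEMMA 3.2.** *If $\gamma\le1/4$, then $\alpha^i_r\le a_i$.*

*Proof.* Let $n=k-i-1$. If $n\le3$ then $a_i\ge1$, so assume that $n\ge4$. We have $4pq\ge3/4$. Thus at the point of the unit circle with argument $\theta\in[-\pi,\pi]$,

$$|g|^2=1-4pq\sin^2(\theta/2)\le e^{-3\theta^2/(4\pi^2)}.$$

No coefficient of $g^n$ exceeds the average of $|g|^n$ on the circle. Hence

$$\alpha^i_r\le\frac1{2\pi}\int_{-\infty}^{\infty}e^{-3n\theta^2/(8\pi^2)}\,d\theta=\sqrt{\frac{2\pi}{3n}}\le\frac2{\sqrt{n+1}}.\qquad ∎$$

*Proof of Theorem 3.1.* The sample bound follows from $\sum_i a_i\le4\sqrt k$.

To bound the error, attach $k$ independent fair bits to each instance, and let an aborted $h_i$ output bit $i$. Let $V$ be the product of $\mathscr D$ and the distribution of these bits, and let $U_i$ be the set on which $h_i$ is correct. The error of the output is at most $V(L)$.

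Condition on the iterations before $i$. Each example is accepted with probability $Z_i/a_i$, and the accepted examples are independent draws from $W_i$. If $Z_i\ge\tau$, the expected number accepted is some $\mu\ge2M$. By the Chernoff bound, the probability of an abort is then at most $e^{-\mu/8}\le\delta/(2k)$. Thus, with probability at least $1-\delta$, every call to **WeakLearn** succeeds and every aborted iteration has $Z_i<\tau$.

In that case each completed iteration contributes a non-negative term to Eq. (3). In an aborted iteration $u_i$ is a fair bit independent of $w_i$, so the term is $-\gamma Z_i\ge-\gamma\tau$. The proof of Corollary 2.3 gives $B\le\varepsilon/2$, and so $V(L)\le B+k\gamma\tau\le\varepsilon$. ∎

## 4. EXTENSIONS

If each iteration has its own indeterminate, the proof applies to weighted votes, to margins, and to trees of majority gates. Losses that depend only on the number of marks are treated by the potential method in [Sch01].

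Let $\ell:\{0,1\}^k\to\mathbb R$ be non-increasing in each coordinate, and require the chooser to satisfy $W_i(U_i)\ge p_i$, for fixed $p_i\in[0,1]$. Let $\xi_0,\ldots,\xi_{k-1}$ be independent bits with $\Pr(\xi_i=1)=p_i$. Define

$$w_i=E_\xi\bigl[\ell(u_0,\ldots,u_{i-1},0,\xi_{i+1},\ldots,\xi_{k-1})-\ell(u_0,\ldots,u_{i-1},1,\xi_{i+1},\ldots,\xi_{k-1})\bigr]\ge0 .$$

**THEOREM 4.1.** *If the weightor uses these functions in Eq. (1), then $\int\ell(u_0,\ldots,u_{k-1})\,dV\le E\,\ell(\xi)$.*

*Proof.* Put $g_i=1-p_i+p_iz_i$. Telescoping as before,

$$\prod_i g_i-\prod_i z_i^{u_i}=\sum_i(u_i-p_i)(1-z_i)\prod_{j<i}z_j^{u_j}\prod_{j>i}g_j .$$

Apply the linear map that sends $\prod_j z_j^{s_j}$ to $\ell(s)$ for each $s\in\{0,1\}^k$. This gives $E\,\ell(\xi)-\ell(u)=\sum_i(u_i-p_i)w_i$. The integral of the right-hand side is $\sum_iZ_i(W_i(U_i)-p_i)\ge0$. ∎

For a vote, the calculation can be read as a replacement argument in the manner of Lindeberg [Lin22], and it agrees with the random-walk interpretation in [SF12]. Start with a committee of coins, and replace them one by one with the marks of a random point $x$. The $i$th replacement matters only if vote $i$ is decisive. Conditioned on this event, $x$ has distribution $W_i$, so the mark is at least as likely to be 1 as the coin it replaces.

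## 5. SUMMARY AND OPEN PROBLEMS

Freund's theorem follows from one coefficient of Eq. (2), and the multiplicative-weights bound follows from one of its values. The proof relies on the marks being binary, since this is what makes $(g-z^u)/(1-z)$ a constant. For hypotheses that may abstain or give graded predictions, the known strategies come from a nonlinear recurrence [Sch01] or, asymptotically, from a nonlinear differential equation [WK22]. We do not know whether those games have an equally direct algebraic treatment.
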